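\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{paralist}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\newtheorem{Exa}[Rem]{Example}
\newtheorem{Alg}[Rem]{Algorithm}
\theoremstyle{plain}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Lem}[Rem]{Lemma}
\newtheorem{Kor}[Rem]{Corollary}
\newtheorem{Prp}[Rem]{Proposition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Maintaining the self-justifying Elo rating\\ in subpolynomial time per game}
\author{Claude}
\date{Autonomous unpublished manuscript}
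\maketitle

\begin{abstract}
In Langholf's self-justifying Elo system, a single game can change the rating of every player. We show that the whole rating list can nevertheless be kept accurate to $\eps$, under $m$ insertions and deletions of games, in amortised time $m^{o(1)}/\eps^2$ per game. The schedule is arbitrary; we only require the ratings to be of size $o(\log m)$. Under the online matrix-vector conjecture, this requirement cannot be relaxed to $O(\log m)$. The same algorithm maintains all entries of the Friedkin--Johnsen equilibrium of an arbitrary dynamic undirected graph.
\end{abstract}

\section{Introduction}

The classical Elo system \cite{ELO} needs a constant amount of work per game: two numbers are changed, and all others stay as they are. In exchange, its ratings depend on the order of the games, and an additional win can even lower a later rating. Langholf \cite{LAN} proposed a replacement without these defects. His \emph{self-justifying} rating is the fixed point of Elo's adjustment map, applied to all results at once. In statistical terms, it is the Bradley--Terry maximum likelihood estimate with a ridge penalty. What is lost is the cheap update. One game affects the opponents of the two players, their opponents, and so on, and the algorithm of \cite{LAN} recomputes the list from scratch.

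We ask whether this loss is necessary. An inequality of Langholf suggests that it is not: one game changes the rating vector by at most $2k$ in the $1$-norm, where $k$ is the parameter of the system. So if ratings are published up to an error $\eps$, only $O(k/\eps)$ entries have to be rewritten per game on average. The difficulty is to find them. They can be far away from the players who have just met, and a player may have so many opponents that we cannot afford to look at them.

The following list summarises our results. Here $m$ is the number of updates.
\begin{enumerate}[(1)]
\item If all ratings stay in $[-R,R]$, then an explicit list of all ratings can be maintained, with error at most $\eps$ for every player, in amortised time $e^{O(R)}\cdot m^{o(1)}/\eps^2$ per update (corollary \ref{Korelo}). For $R=o(\log m)$, this is $m^{o(1)}/\eps^2$.
\item Nothing is assumed about the schedule or about the law of the results. Games may be deleted as well as inserted, and the updates may depend on everything the algorithm has done before.
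\item The range is the true obstacle. Under the online matrix-vector conjecture, ratings of size $O(\log m)$ require time $m^{1/2-o(1)}$ per game, even without deletions and for constant $\eps$ (theorem \ref{Thmlow}). So the dependence on $R$ has to be exponential.
\item The method applies to a class of monotone equations on graphs (theorem \ref{Thmmain}). In particular, for the Laplacian $L$ of any dynamic undirected graph and $q\in[0,1]^n$, all entries of $(I+L)^{-1}q$ can be maintained in time $m^{o(1)}/\eps^2$ per update, without further hypotheses (corollary \ref{Korfj}). This vector is the equilibrium of the opinion model of Friedkin and Johnsen \cite{FJ}.
\end{enumerate}

The proof has three parts. We split the games into expanders and replace each expander by a star. An a posteriori estimate (lemma \ref{Lemprec}) shows that quite large errors on the stars still leave every single rating accurate. Next, we decrease an energy which a game can raise only slightly, and which pays for all work on the stars (proposition \ref{Prpenergy}). Finally, the stars are kept in line with the actual games by sampling. This is cheap because rating differences between opponents have almost linear total quadratic variation (proposition \ref{Prpvar}).

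To our knowledge, no subpolynomial update time was known for either of the two problems. For bounded range, one Bradley--Terry fit takes nearly linear time with a Laplacian solver (see \cite{CHE}). Durfee, Gao, Goranci and Peng \cite{DGGP} maintain solutions of Laplacian systems on graphs of bounded degree, in sublinear but polynomial time per operation. Subpolynomial time has recently been reached for effective resistance queries when edges are only inserted \cite{INC}. A single entry of $(I+L)^{-1}q$ can be estimated at a cost which grows with the largest degree \cite{FLP}. Dynamic algorithms for PageRank \cite{JLMOS} and for non-linear variants of it \cite{BHJLM} concern degree-normalised iterations with a damping parameter. In our problem, by contrast, the contraction factor tends to $1$ as the players accumulate games.

Several tools are taken from elsewhere. The most important one is the min-ratio cut data structure of van den Brand et al.\ \cite{BCK}. It was designed for an interior point method and has since been used without one \cite{LW}; descent along cuts for Laplacian systems appears in \cite{HJPW}. We use expander decomposition \cite{CGL} and pruning \cite{SW}, combined as in \cite{BBG}. The exponential test function in lemma \ref{Lemprec} is a familiar device from elliptic regularity theory, the dyadic argument in proposition \ref{Prpvar} is that of Rademacher and Menshov, and sampling differences to stored snapshots is the idea of variance reduction \cite{JZ}.

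Our results concern asymptotic complexity. The factor $m^{o(1)}$ inherited from these tools is large, and we do not claim that the algorithm is practical. All games have equal weight: old games can be dropped, but the geometric discounting also considered in \cite{LAN} is not treated.

\section{Preliminaries}

\begin{Not}[Games]
There are $n\geq2$ players. A \emph{game} is a pair $e=(i,j)$ of different players, meaning that $i$ has won a point against $j$. (Draws are covered by counting in half points.) $E$ is the multiset of all games. For $x\in\R^n$, we put $\nabla_ex:=x_j-x_i$, and $\chi_e$ is the vector with $\ip{\chi_e,x}=\nabla_ex$. Let $\sigma(t):=1/(1+e^{-t})$. The \emph{self-justifying Elo rating} with parameter $k>0$ is the unique solution of
\begin{equation}\label{eqelo}
\frac xk+\sum_{e\in E}\sigma(\nabla_ex)\chi_e=0.
\end{equation}
This is the fixed point equation of \cite{LAN}. By \cite[proposition 4.1]{LAN}, inserting or deleting a game changes the solution by at most $2k$ in the $1$-norm.
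\end{Not}

\begin{Def}[Maintenance problem]\label{Defprob}
Let $1\leq k\leq\kappa$. Let $s:\R\to\R$ be a function with $\abs{s(0)}\leq1$ whose difference quotients lie in $[1/\kappa,1]$, and let $S(t):=\int_0^ts$. For $q\in\R^n$, let $x^*$ be the minimiser of the strongly convex function
\[
F(x):=\frac{\norm x_2^2}{2k}-\ip{q,x}+\sum_{e\in E}S(\nabla_ex),
\quad\text{with gradient}\quad
G(x)=\frac xk-q+\sum_{e\in E}s(\nabla_ex)\chi_e.
\]
Initially, $E$ is empty and $q=0$. An \emph{update} inserts a game, deletes a game, or changes one entry of $q$ by at most $1$. We are given a bound $m\geq n$ for the number of updates, a precision $0<\eps\leq1$, and a \emph{range} $R\geq1$, with the promise that $\norm{x^*}_\infty\leq R$ after every update. The task is to maintain an array $\hat x$ such that $\norm{\hat x-x^*}_\infty\leq\eps$ after every update.

We assume that $\kappa$, $R$ and $1/\eps$ are bounded by a fixed power of $m$. Operations on real numbers, evaluations of $s$ and draws of geometric random variables have unit cost.
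\end{Def}

\begin{Rem}[Comparison]\label{Remcomp}
The following holds for every continuous increasing $s$, including $s=\sigma$. If $G(y)\geq0$ in every component, then $x^*\leq y$. Indeed, at a player $i$ where $x^*-y$ has a positive maximum, a comparison of the terms would give $0=G(x^*)_i>G(y)_i$. The same holds with reversed signs. Adding a constant $c$ to all entries of $y$ adds $c/k$ to all entries of $G(y)$, so $\norm{y-x^*}_\infty\leq k\norm{G(y)}_\infty$.
\end{Rem}

We now state the results that we use without proof. Graphs may have parallel edges and loops, and a loop contributes $1$ to the degree. The \emph{volume} of a vertex set is the sum of its degrees. A graph is a \emph{$\phi$-expander} if every set with at most half of the total volume is left by at least $\phi$ times its volume many edges.

\begin{Thm}[Expanders]\label{Thmexp}\hfill
\begin{enumerate}[(i)]
\item \textup{\cite[corollary 7.7]{CGL}} There is $\phi=m^{-o(1)}$ such that the vertices of a graph with $m'\leq m$ edges can be partitioned, deterministically and in time $m'\cdot m^{o(1)}$, into sets which induce $\phi$-expanders and are joined by at most $m'/2$ edges.
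\item \textup{\cite[theorem 1.3]{SW}} Let $\phi>0$. Suppose that $l\leq\phi m'/10$ edges are deleted, one by one, from a $\phi$-expander with $m'$ edges. In total time $O(l\log m'/\phi^2)$, one can deterministically maintain a growing set of pruned vertices, of volume at most $8i/\phi$ after $i$ deletions, such that the other vertices induce a $\phi/6$-expander. Here the edges leading to pruned vertices are replaced by loops.
\end{enumerate}
\end{Thm}

For a graph $H$ with oriented edges $h$ of capacities $u_h$, let $\capa(C)$ be the total capacity of the edges with exactly one end in the vertex set $C$. For a function $y$ on the vertices, let $a_h=\ip{\chi_h,y}$ be its difference along $h$.

\begin{Thm}[Min-ratio cuts; {\cite[definition 5.2, theorem 5.4]{BCK}}]\label{Thmcut}
Let $H$ be a dynamic graph of size $m^{O(1)}$ with capacities $1\leq u_h\leq m^{O(1)}$. Let $\Gamma$ be a vector on its vertices, with sum $0$ and entries of size $m^{O(1)}$, and let $\eta>0$. There are $1\leq\alpha\leq m^{o(1)}$ and a deterministic data structure which stores a potential $y$, initially $0$, and has the following properties.
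\begin{enumerate}[(i)]
\item One can insert or delete an edge, move an amount from one entry of $\Gamma$ to another, and read an entry of $y$.
\item It holds an implicit vertex set $C$ and a number $U\geq\capa(C)$, and it provides $\rho:=-\Gamma(C)/U\geq0$. Every vertex set $C'$ satisfies $\abs{\Gamma(C')}\leq\alpha\rho\capa(C')$.
\item A \emph{toggle} adds $\eta/U$ to $y$ on $C$. It reports a set of edges which contains every $h$ for which $u_ha_h$ has changed by at least $\eta$ since $h$ was inserted or last reported.
\end{enumerate}
Each operation takes amortised time $m^{o(1)}$, and $T$ toggles report at most $T\cdot m^{o(1)}$ edges.
\end{Thm}

This is the statement of \cite{BCK} for detection threshold $1$, with all potentials multiplied by $\eta$.

\section{Construction}\label{Sctcon}

\begin{Def}[Pieces]
A \emph{piece} $P$ consists of a set $V_P$ of players, a multiset $E_P$ of games between them, and weights $d_i=d_i^P\geq1$ such that $i\in V_P$ takes part in at most $d_i$ games of $E_P$. Between the birth and the death of a piece, its weights are fixed, and $V_P$ and $E_P$ can only shrink. We write $d(V)$ for the weight of a set $V$, and $N_P$ and $W_P$ for the values of $\abs{V_P}$ and $d(V_P)$ at birth. On $\R^{V_P}$ we use the inner product $\ip{v,w}_P:=\sum_id_iv_iw_i$, its norm $\norm v_P$, and the weighted mean $\bar v$. Note that
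\begin{equation}\label{equpper}
\sum_{e\in E_P}(\nabla_ev)^2\leq2\norm v_P^2.
\end{equation}
Vectors on subsets of the players are extended by zero where necessary.
\end{Def}

\begin{Lem}[Decomposition]\label{Lemdec}
There are $\Lambda=O(\log^2m)$, $\lambda=m^{-o(1)}$ and $m\leq M=m^{1+o(1)}$ such that a family of pieces with the following properties can be maintained deterministically in total time $m^{1+o(1)}$.
\begin{enumerate}[(i)]
\item The multisets $E_P$ partition $E$, and every player lies in at most $\Lambda$ pieces.
\item $\abs{V_P}\geq N_P/2$ and $d(V_P)\geq W_P/2$.
\item $\sum_{e\in E_P}(\nabla_ev)^2\geq\lambda\norm{v-\bar v}_P^2$ for all $v\in\R^{V_P}$.
\item The sum of $W_P$ over all pieces ever born is at most $M$.
\end{enumerate}
\end{Lem}

\begin{proof}
We follow \cite{BBG}. Applying theorem \ref{Thmexp} (i) repeatedly to the left-over edges splits any multiset of games into $\phi$-expanders, with every player in $O(\log m)$ of them. These become pieces, with the degrees as weights.

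Pieces are arranged in levels. At the $c$-th insertion, let $2^l$ be the largest power of $2$ dividing $c$. The pieces on the levels below $l$ die, and their games, together with the new one, are split into pieces on level $l$. Level $l$ is empty before this, receives at most $2^l$ games, and is filled once in $2^{l+1}$ insertions.

For deletions, consider an expander which started with $m'$ games. Add $d_i$ loops at each player $i$; this gives a $\phi/2$-expander. For the first $\lfloor\phi m'/20\rfloor$ deletions, we apply theorem \ref{Thmexp} (ii), remove the pruned players and insert their games anew. At the next deletion, the piece dies and all its other games are inserted anew. Altogether there are $O(m/\phi)$ insertions, hence $O(\log m)$ levels, and the expanders have total weight $O(m\log m/\phi)$. The loops keep the degree of $i$ at least $d_i$, so Cheeger's inequality gives (iii) with $\lambda=(\phi/12)^2/2$.

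Whenever (ii) fails, we declare the piece dead. Unless it is empty, we declare a new piece born, with the same players, games, weights and pruning structure. This happens $O(\log m)$ times per expander, which proves (iv).
\end{proof}

The estimate of remark \ref{Remcomp} requires the gradient to be small at every player, which would be too expensive. The next lemma allows a much larger gradient, provided that it cancels within the pieces.

\begin{Lem}[Estimation of precision]\label{Lemprec}
Let $x\in\R^n$ and $\tau>0$. Suppose that $G(x)=z+\sum_P(d_i^Pv_i^P)_{i\in V_P}$, where $\norm z_\infty\leq\tau$ and, for every piece,
\[
\overline{v^P}=0,\qquad\norm{v^P}_\infty\leq\tau,\qquad\norm{v^P}_P\leq\tau\sqrt{N_P}.
\]
Then $\norm{x-x^*}_\infty\leq K\tau$ with $K:=\kappa\cdot(1+4\Lambda+2\ln(n)/\lambda)$.
\end{Lem}

\begin{proof}
Let $\delta:=x-x^*$, $\beta:=\lambda/(2\kappa\tau)$, $\psi_i:=e^{\beta\delta_i/2}$ and $X_P:=\norm{\psi-\bar\psi}_P^2$. The Cauchy--Schwarz inequality for the integral of $e^{\beta t/2}$ between $\delta_i$ and $\delta_j$ gives $\nabla_e\delta\cdot\nabla_e(\psi^2)\geq\frac4\beta(\nabla_e\psi)^2$. Using $G(x^*)=0$, the lower bound on the slopes of $s$ and lemma \ref{Lemdec} (iii), we get
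\[
\ip{G(x),\psi^2}\geq\frac1k\sum_i\delta_i\psi_i^2+\frac4{\beta\kappa}\sum_{e\in E}(\nabla_e\psi)^2
\geq\frac1k\sum_i\delta_i\psi_i^2+8\tau\sum_PX_P.
\]
On the other hand, for $v=v^P$ the condition $\bar v=0$ yields
\begin{align*}
\ip{v,\psi^2}_P&=\ip{v,(\psi-\bar\psi)^2}_P+2\bar\psi\ip{v,\psi-\bar\psi}_P\\
&\leq\tau X_P+2\tau\sqrt{N_P\bar\psi^2X_P}\ \leq\ 2\tau X_P+\tau N_P\bar\psi^2\ \leq\ 6\tau X_P+4\tau\sum_{i\in V_P}\psi_i^2.
\end{align*}
The last step uses $N_P\leq2\abs{V_P}$ and $\bar\psi^2\leq2\psi_i^2+2d_i(\psi_i-\bar\psi)^2$. Combining both estimates, we find that the probability vector $p_i:=\psi_i^2/\sum_j\psi_j^2$ satisfies $\sum_ip_i\delta_i\leq k\tau(1+4\Lambda)$. Its entropy is $\ln\sum_je^{\beta\delta_j}-\beta\sum_ip_i\delta_i$, and this is at most $\ln n$. Hence
\[
\max_i\delta_i\leq k\tau(1+4\Lambda)+\frac{\ln n}\beta\leq K\tau.
\]
The same argument applies to $-\delta$ and $-G(x)$.
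\end{proof}

From now on, we fix
\[
\gamma:=\frac\eps{62K},\qquad\eta:=\frac\gamma{50\alpha}.
\]
Both are of size $\eps\kappa^{-1}m^{-o(1)}$. A vector $v$ on a piece $P$ is called \emph{$c$-small} if $\norm v_\infty\leq c\gamma$ and $\norm v_P\leq c\gamma\sqrt{N_P}$. Since $N_P$ is fixed, this property is preserved by restriction and by extension by zero.

\begin{Def}[Network and energy]
The vertices of the network $H$ are the players, a ground vertex $o$, and $M$ further vertices, from which every piece receives its own \emph{centre} $o_P$. Every player is joined to $o$ by a \emph{ground edge} of capacity $1$. Every $i\in V_P$ is joined to $o_P$ by a \emph{spoke} of capacity $\sqrt{d_i^P}$. Centres which are not in use are joined to $o$ by edges of capacity $1$, so that $H$ is connected. The differences $a_h$ of the potential $y$ along ground edges and spokes are denoted by
\[
x_i:=y_i-y_o,\qquad a_i^P:=y_i-y_{o_P}.
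\]
Thus $\nabla_ea^P=\nabla_ex$ for $e\in E_P$. Every piece stores an \emph{anchor} $r^P\in\R^{V_P}$. We put
\[
b^P:=a^P-r^P,\qquad g^P:=\sum_{e\in E_P}s(\nabla_er^P)\chi_e,
\]
and we omit the index $P$ when possible. The \emph{energy} is
\begin{equation}\label{eqenergy}
\Phi:=\frac{\norm x_2^2}{2k}-\ip{q,x}+\sum_P\Bigl(\sum_{e\in E_P}\bigl[S(\nabla_er)+s(\nabla_er)\nabla_eb\bigr]+9\norm b_P^2\Bigr).
\end{equation}
So the games are linearised at the anchor, and a quadratic term penalises leaving it. For fixed anchors, $\Phi$ is a constant plus a sum of quadratic functions $\Phi_h(a_h)$, one for each edge of $H$. Their derivatives $\Phi_h'$ are $x_i/k-q_i$ on ground edges, $g_i+18d_ib_i$ on spokes, and $0$ on the remaining edges. In all cases, $0\leq\Phi_h''\leq18u_h^2$.
\end{Def}

\begin{Not}[Stored values]
We keep $H$ and $y$ in the data structure of theorem \ref{Thmcut}. Let $\hat a_h$ be the value that $a_h$ had when $h$ was inserted or last reported, so $u_h\abs{\hat a_h-a_h}\leq\eta$. The values on the ground edges form the published array $\hat x$. In section \ref{Sctcomp}, we will provide estimates $\hat g^P$ which, with high probability, always satisfy
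\begin{equation}\label{eqA}
\abs{\hat g_i^P-g_i^P}\leq\eta\sqrt{d_i^P}\qquad\text{for all }P\text{ and }i\in V_P.
\end{equation}
Let $\hat\Phi_h'$ be the result of substituting $\hat a$ and $\hat g$ into $\Phi_h'$. We keep $\Gamma$ equal to $\sum_h\hat\Phi_h'\chi_h$. Under (\ref{eqA}), we have
\begin{equation}\label{eqerr}
\abs{\hat\Phi_h'-\Phi_h'}\leq19\eta u_h.
\end{equation}
\end{Not}

\begin{Alg}[Processing an update]\label{Algmain}
Adjust $q$, the pieces and $H$. A newborn piece gets the anchor $r:=a$; the other anchors are restricted to the remaining players. Then repeat the following \emph{round}.
\begin{enumerate}[(1)]
\item While $\rho\geq30\eta$, toggle, and refresh $\hat a_h$ for the reported edges.
\item In every piece with $\norm{\hat a-r}_P>2\gamma\sqrt{N_P}$, set $r:=a$ (a \emph{global reset}). In every other piece, set $r_i:=a_i$ for all $i$ with $\abs{\hat a_i-r_i}>2\gamma$ (\emph{local resets}).
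\item If there was no reset in step (2), then stop. Such a round is called \emph{final}.
\end{enumerate}
\end{Alg}

\section{Properties}\label{Sctprop}

In this section, we assume (\ref{eqA}). Propositions \ref{Prpcorrect} and \ref{Prpenergy} also apply to any initial sequence of rounds in which (\ref{eqA}) holds during step (1).

\begin{Not}[Rounds]
We number all rounds consecutively. The rounds belonging to one update form a \emph{phase}. The values of $x$, $a$, $r$, $b$, $g$ \emph{in} a round are those at the end of step (1). The \emph{jump} $J=J^P$ of a round is the change of $r^P$ in step (2). For round $t$, let $T_t$ be the number of toggles and $D_t:=\sum_P\norm{J^P}_P^2$.
\end{Not}

\begin{Lem}[Resets]\label{Lemreset}
The following hold in every round and every piece.
\begin{enumerate}[(i)]
\item A global reset has $\norm J_P\geq\gamma\sqrt{N_P}$. A local reset of $i$ has $\abs{J_i}\geq\gamma$.
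\item $b-J$ is $3$-small.
\item If $v$ is $c$-small, then $\sum_id_i\abs{v_i}\abs{J_i}\leq c\norm J_P^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
The jump equals $b$ at the players which are reset, and it vanishes elsewhere. Since $\hat a-a$ is $1$-small, (i) and (ii) follow from the conditions in step (2). Part (iii) follows from (i), by Cauchy--Schwarz for a global reset and term by term for local resets.
\end{proof}

\begin{Lem}[Balance]\label{Lembal}
In every round, there are vectors $z\in\R^n$ and $z^P\in\R^{V_P}$ with entries in $[-\gamma,\gamma]$ such that the numbers $f_i^P:=18d_ib_i-\sqrt{d_i}\,z_i^P$ satisfy
\begin{equation}\label{eqbal}
\sum_{i\in V_P}f_i^P=0\quad\text{for all }P,\qquad\frac xk-q-z+\sum_P(g^P+f^P)=0.
\end{equation}
In a final round, $(f_i^P/d_i)_i$ is $55$-small.
\end{Lem}

\begin{proof}
At the end of step (1), we have $\abs{\Gamma(C')}\leq30\alpha\eta\capa(C')$ for all $C'$. By the max-flow min-cut theorem, $\Gamma=\sum_hw_h\chi_h$ for some $w$ with $\abs{w_h}\leq30\alpha\eta u_h$. With (\ref{eqerr}), this gives $\sum_h(\Phi_h'-u_hz_h)\chi_h=0$ for numbers $\abs{z_h}\leq30\alpha\eta+19\eta\leq\gamma$. Since the entries of $g^P$ sum to $0$, the components of this identity at the centres and at the players are (\ref{eqbal}). In a final round, $b$ is $3$-small and $(z_i^P/\sqrt{d_i})_i$ is $1$-small.
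\end{proof}

\begin{Prp}[Correctness]\label{Prpcorrect}
In every final round, both $x$ and $\hat x$ differ from $x^*$ by at most $\eps$ in every entry.
\end{Prp}

\begin{proof}
Define $v$ on $V_P$ by $(d_iv_i)_i=\sum_{e\in E_P}(s(\nabla_ea)-s(\nabla_er))\chi_e$. Then $\bar v=0$ and $d_i\abs{v_i}\leq\sum_{e\ni i}\abs{\nabla_eb}$. Hence $\norm v_\infty\leq2\norm b_\infty$. By Cauchy--Schwarz and (\ref{equpper}), also $\norm v_P^2\leq2\sum_e(\nabla_eb)^2\leq4\norm b_P^2$. So $v$ is $6$-small. By (\ref{eqbal}), we have $G(x)=z+\sum_P(d_iv_i-f_i)_{i\in V_P}$. Lemma \ref{Lemprec} applies with $\tau=61\gamma$. Finally, $\norm{\hat x-x}_\infty\leq\eta\leq K\gamma$.
\end{proof}

In particular, in final rounds and directly after updates,
\begin{equation}\label{eqbounded}
\norm x_\infty\leq R+1,\qquad\norm{b^P}_\infty\leq1,\qquad\abs{\nabla_er^P}+\abs{s(\nabla_er^P)}=O(R)\quad\text{for }e\in E_P.
\end{equation}
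We do not claim such bounds for the other rounds.

\begin{Prp}[Energy budget]\label{Prpenergy}
We have $\sum_t(D_t+\eta^2T_t)=O(R^2M)$. In particular, every phase terminates, and the number of rounds is $m^{O(1)}$.
\end{Prp}

\begin{proof}
By (\ref{eqerr}) and $\Phi_h''\leq18u_h^2$, a toggle changes $\Phi$ by at most
\[
\frac\eta U\bigl(\Gamma(C)+19\eta\capa(C)\bigr)+9\frac{\eta^2}{U^2}\capa(C)^2\leq(-30+19+9)\eta^2\leq-\eta^2.
\]

The square bracket in (\ref{eqenergy}) lies between $S(\nabla_ex)-\frac12(\nabla_eb)^2$ and $S(\nabla_ex)$. So step (2) raises it by at most $\frac12(\nabla_eb)^2$, and only if a player of $e=(i,j)$ is reset. In that case,
\[
\tfrac12(\nabla_eb)^2\leq8(J_i^2+J_j^2).
\]
This is clear if both players are reset. If only $i$ is, then $\abs{b_j}\leq3\gamma\leq3\abs{b_i}$ by lemma \ref{Lemreset}, and likewise for $j$. Thus the brackets of $P$ rise by at most $8\norm J_P^2$, while $9\norm b_P^2$ falls by $9\norm J_P^2$. Step (2) of round $t$ therefore lowers $\Phi$ by at least $D_t$.

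An update adds and removes brackets, each of size $O(R^2)$ by (\ref{eqbounded}). By lemma \ref{Lemdec} (iv), there are $O(M)$ of these in total. The terms $9\norm b_P^2$ do not rise in an update, and a change of $q$ costs at most $R+1$. So $\Phi$, which starts at $0$, rises by $O(R^2M)$ in total. By (\ref{equpper}), we always have $\Phi\geq F(x)\geq F(x^*)\geq-O(R^2m)$. This proves the estimate. A round which is not final has $D_t\geq\gamma^2$, which gives the second assertion.
\end{proof}

\begin{Def}[Quadratic variation]
The \emph{quadratic variation} of a finite real sequence $(w_t)$ is the maximum of $\sum_\nu(w_{t_{\nu+1}}-w_{t_\nu})^2$ over all $t_0<t_1<\dots$. If a game $e$ belongs to a piece $P$ at some time, then the rounds with $e\in E_P$ form an interval which consists of whole phases. Let $\var(e,P)$ be the quadratic variation of $\nabla_ex$ over these rounds.
\end{Def}

The energy budget bounds the number of toggles, but many toggles in the same direction could still produce a large quadratic variation. The next proposition excludes this.

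\begin{Prp}[Total variation bound]\label{Prpvar}
We have $\sum_{(e,P)}\var(e,P)\leq\kappa R^2m^{1+o(1)}$.
\end{Prp}

\begin{proof}
If $\tau$ is the first round after an update, let $Z_\tau$ be $1$ plus the following quantities for this update: $W_P$ for every piece which was born or died, the number of games removed from surviving pieces, and the weight of the players removed from surviving pieces. Otherwise, let $Z_\tau:=0$. Then $\sum_\tau Z_\tau=O(M)$. So by proposition \ref{Prpenergy}, the numbers
\[
B_\tau:=D_\tau+\alpha\eta^2T_\tau+R^2Z_\tau
\]
have sum $O(\alpha R^2M)$.

Step 1: Let $t<t'$ be two rounds which are either both final or in the same phase. Unprimed symbols refer to $t$, primed ones to $t'$, and $\Delta$ denotes the difference. We claim that
\begin{equation}\label{eqinc}
\sum_{P\text{ alive in }t\text{ and }t'}\ \sum_{e\in E_P'}(\nabla_e\Delta x)^2\leq O(\kappa)\cdot B,
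\qquad B:=\sum_{\tau=t}^{t'}B_\tau+(t'-t)(D_t+D_{t'}).
\end{equation}
Subtract the two instances of (\ref{eqbal}) and multiply by $\Delta x$. With $Y_P:=\ip{\Delta g^P+\Delta f^P,\Delta x}$, we obtain
\begin{equation}\label{eqY}
\sum_PY_P\leq\ip{\Delta q,\Delta x}+\ip{\Delta z,\Delta x}.
\end{equation}
Here $g^P=f^P=0$ while $P$ is not alive. Each toggle moves the vector $(u_ha_h)_h$ by at most $\eta$ in the $1$-norm. So, summing over the ground edges and the spokes present in both rounds,
\begin{equation}\label{eqmove}
2\gamma\sum_hu_h\abs{\Delta a_h}\leq2\gamma\eta\sum_{\tau=t}^{t'}T_\tau=O(B).
\end{equation}
This bounds $\ip{\Delta z,\Delta x}$. The vector $q$ and the pieces can only differ if both rounds are final, and then (\ref{eqbounded}) and $\abs{f_i}\leq55\gamma d_i\leq d_i$ hold in both. Hence $\ip{\Delta q,\Delta x}=O(B)$. For the same reason, a piece which is alive in only one of the rounds has $\abs{Y_P}=O(R^2W_P)$, and these terms sum to $O(B)$.

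Now let $P$ be alive in both rounds, with player sets $V\supseteq V'$. For all $i\in V$, put $\Delta a_i:=\Delta y_i-\Delta y_{o_P}$. This differs from $\Delta x_i$ by a constant. Since $f$ and $f'$ have sum $0$,
\[
Y_P=\sum_{e\in E_P'}\bigl(s(\nabla_er')-s(\nabla_er)\bigr)\nabla_e\Delta x+\sum_{i\in V'}\Delta f_i\Delta a_i
-\sum_{e\in E_P\setminus E_P'}s(\nabla_er)\nabla_e\Delta x-\sum_{i\in V\setminus V'}f_i\Delta a_i.
\]
We treat the four sums in turn. The vectors $\Delta b$ and $\Delta r$ are taken on $V'$, where $\Delta r=\sum_{\tau=t}^{t'-1}J^\tau$ is the sum of the jumps of $P$.

A term of the first sum is $c_e(\nabla_e\Delta x-\nabla_e\Delta b)\nabla_e\Delta x$ with $c_e\in[1/\kappa,1]$, so it is at least $\frac1{2\kappa}(\nabla_e\Delta x)^2-\frac12(\nabla_e\Delta b)^2$. By (\ref{equpper}), the first sum is at least
\[
\frac1{2\kappa}\sum_{e\in E_P'}(\nabla_e\Delta x)^2-\norm{\Delta b}_P^2.
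\]

The second sum is at least
\[
18\norm{\Delta b}_P^2+18\ip{\Delta b,\Delta r}_P-2\gamma\sum_{i\in V'}\sqrt{d_i}\abs{\Delta a_i}.
\]
Its first term compensates for $-\norm{\Delta b}_P^2$, and its last term is covered by (\ref{eqmove}). Since $b-J^t$ and $b'-J^{t'}$ are $3$-small, lemma \ref{Lemreset} (iii) gives
\begin{align*}
\abs{\ip{\Delta b,\Delta r}_P}&\leq\sum_{\tau=t}^{t'-1}\Bigl(6\norm{J^\tau}_P^2+\bigl(\norm{J^t}_P+\norm{J^{t'}}_P\bigr)\norm{J^\tau}_P\Bigr)\\
&\leq7\sum_{\tau=t}^{t'-1}\norm{J^\tau}_P^2+(t'-t)\bigl(\norm{J^t}_P^2+\norm{J^{t'}}_P^2\bigr).
\end{align*}
Summed over $P$, this is $O(B)$.

The third and fourth sums are empty unless both rounds are final. Then each term of the third sum is $O(R^2)$, which gives $O(B)$ in total. For the fourth sum, note that all $i\in V\setminus V'$ and $j\in V'$ satisfy
\[
\abs{\Delta a_i}\leq\abs{\Delta x_i-\Delta x_j}+\abs{\Delta b_j}+\abs{\Delta r_j}\leq O(R)+\abs{\Delta r_j}.
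\]
Averaging over $j$ with the weights $d_j$, we bound the absolute value of the fourth sum by
\[
O(R)\cdot d(V\setminus V')+\theta\sum_{j\in V'}d_j\abs{\Delta r_j},\qquad\theta:=\frac1{d(V')}\sum_{i\in V\setminus V'}\abs{f_i}.
\]
By lemma \ref{Lemdec} (ii), $d(V\setminus V')\leq d(V')$. As $(f_i/d_i)_i$ is $55$-small, we get $\theta\leq55\gamma$ and, by Cauchy--Schwarz, $\theta^2d(V')\leq\sum_if_i^2/d_i\leq(55\gamma)^2N_P$. So the constant vector $\theta$ on $V'$ is $55$-small. By lemma \ref{Lemreset} (iii), the term containing $\theta$ is at most $55\sum_{\tau=t}^{t'-1}\norm{J^\tau}_P^2$. Hence the fourth sums are $O(B)$ in total as well. Inserting everything into (\ref{eqY}) proves (\ref{eqinc}).

Step 2: Choose $l_0=O(\log m)$ such that $2^{l_0}$ exceeds the number of rounds. The \emph{grid} with shift $\omega\in\mathbb Z$ consists of the intervals $[\omega+\nu2^l,\omega+(\nu+1)2^l]$ with $\nu\in\mathbb Z$ and $0\leq l\leq l_0$. Every integer interval of length less than $2^{l_0}$ is a union of at most $2l_0+2$ non-overlapping grid intervals. By Cauchy--Schwarz, the quadratic variation of a sequence on such an interval is therefore at most $2l_0+2$ times the sum of its squared increments over all grid intervals in its domain.

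First apply this to the subsequence of final rounds, numbered consecutively. Here $D_t=D_{t'}=0$ in (\ref{eqinc}), and every round is covered by at most two grid intervals of each length. So the quadratic variations along the final rounds, summed over all $(e,P)$, are $O(\kappa l_0^2)\sum_\tau B_\tau$.

Then apply it within each phase, with $\omega$ uniformly random in $\{0,\dots,2^{l_0}-1\}$. A given round is an end of grid intervals of length $2^l$ with probability $2^{-l}$. Hence the terms $(t'-t)(D_t+D_{t'})$ have an expected sum of at most $2(l_0+1)\sum_\tau D_\tau$. So the quadratic variations within the phases, summed over all phases and all $(e,P)$, are $O(\kappa l_0^2)\sum_\tau B_\tau$ too.

Step 3: Consider rounds $t_0<t_1<\dots$ as in the definition of $\var(e,P)$. If $t_\nu$ and $t_{\nu+1}$ lie in different phases, we split the increment into three by passing through the final rounds of these two phases. The middle increments do not overlap, and each phase contains at most one first and one last increment. So $\var(e,P)$ is at most $3$ times the quadratic variation along the final rounds plus $7$ times the sum of those within the phases. The total is $O(\kappa l_0^2\alpha R^2M)$.
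\end{proof}

\section{Computation}\label{Sctcomp}

It remains to provide the estimates $\hat g^P$. A global reset releases enough energy to visit the players of a piece, but not its games. Therefore we sample the games.

\begin{Alg}[Estimates]\label{Algsample}
Let $\zeta:=\eta/(c\ln^2m)$ with a sufficiently large constant $c$. Fix a piece. Let $r^{(0)}$ be its anchor at birth and $r^{(l)}$ its anchor directly after the $l$-th global reset. For $l\geq1$, let $l^-$ be $l$ with the lowest binary digit $1$ erased. After $l$ global resets, we store the anchors with the indices $l,l^-,(l^-)^-,\dots,0$. With each stored $r^{(\nu)}$, we keep an estimate $\hat g^{(\nu)}$ of $\sum_{e\in E_P}s(\nabla_er^{(\nu)})\chi_e$. Note that $(l+1)^-$ is among the stored indices.
\begin{enumerate}[(1)]
\item At birth, compute $\hat g=\hat g^{(0)}$ exactly.
\item When a game leaves the piece, subtract its exact contribution from $\hat g$ and from each stored estimate. At a local reset, add the exact change of $g$ to $\hat g$.
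\item At the $l$-th global reset, let $v$ be $r^{(l)}-r^{(l^-)}$ minus its weighted mean, and put
\[
\pi_i:=\min\Bigl\{1,\ \frac1{d_i}+\frac{v_i^2}{\zeta^2}\Bigr\}.
\]
Using fresh randomness, select each $e=(i,j)\in E_P$ independently with probability $p_e:=\max\{\pi_i,\pi_j\}$. Set
\[
\hat g:=\hat g^{(l)}:=\hat g^{(l^-)}+\sum_{e\text{ selected}}\frac{s(\nabla_er^{(l)})-s(\nabla_er^{(l^-)})}{p_e}\,\chi_e.
\]
\end{enumerate}
To perform the selection, each player $i$ draws candidates from the array of his or her games at rate $\pi_i$, using geometrically distributed steps. A candidate is selected if $i$ is the player with the larger value of $\pi$, with ties broken by index.
\end{Alg}

\begin{Thm}[Execution duration]\label{Thmmain}
With probability at least $1-1/m$, algorithms \ref{Algmain} and \ref{Algsample} solve the maintenance problem of definition \ref{Defprob} in total time
\[
\frac{\kappa^3R^2}{\eps^2}\cdot m^{1+o(1)}.
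\]
This holds even if each update is chosen with knowledge of all earlier random choices.
\end{Thm}

\begin{proof}
Step 1: We verify (\ref{eqA}). Consider one global reset, condition on everything before it, and fix a player $i$ of the piece. The sampling error at $i$ is a sum of at most $d_i$ independent centred terms, and the terms with $p_e=1$ vanish. If $p_e<1$, then both players $j$ of $e$ have $v_j^2\leq\zeta^2p_e$. So the numerator in step (3) has absolute value at most $2\zeta\sqrt{p_e}$. The term therefore has variance at most $4\zeta^2$. Since $p_e\geq1/d_i$, its absolute value is at most $2\zeta\sqrt{d_i}$. By Bernstein's inequality, the sampling error is $O(\zeta\sqrt{d_i}\log m)$, except with a probability smaller than any prescribed power of $1/m$. With the same kind of exception, the number of candidates is $O(\sum_i\pi_id_i+\log m)$.

By proposition \ref{Prpenergy} and lemma \ref{Lemreset} (i), there is a fixed bound $m^{O(1)}$ for the number of global resets up to and including a first violation of (\ref{eqA}). By a union bound, with probability at least $1-1/m$ no exception occurs in this many resets. Step (2) of algorithm \ref{Algsample} does not change the error of any estimate. So the error of $\hat g_i$ is a sum of $O(\log m)$ sampling errors, and it is at most $\eta\sqrt{d_i}$ by the choice of $\zeta$. Hence no violation occurs, and section \ref{Sctprop} applies. Proposition \ref{Prpcorrect} gives correctness. Moreover, there are $m^{O(1)}$ toggles, each of size at most $\eta$, so the entries of $\Gamma$ are of size $m^{O(1)}$, as theorem \ref{Thmcut} requires.

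Step 2: We count the work other than the drawing of candidates, omitting factors $m^{o(1)}$. The initialisation and all changes of the pieces cost $M$. The toggles and reports cost $\sum_tT_t$. The numbers $\norm{\hat a-r}_P^2$ and the lists of due resets are adjusted whenever an entry of $\hat a$ or $r$ changes, so no search is necessary in step (2) of a round. A local reset of $i$ costs $d_i\leq d_iJ_i^2/\gamma^2$, and a global reset costs $N_P\leq\norm J_P^2/\gamma^2$. By proposition \ref{Prpenergy}, the total is
\[
\frac{R^2}{\eta^2}\cdot m^{1+o(1)}=\frac{\kappa^2R^2}{\eps^2}\cdot m^{1+o(1)}.
\]

Step 3: It remains to sum $\sum_i\pi_id_i\leq\min\{W_P,N_P+\norm v_P^2/\zeta^2\}$ over the global resets. The case $l^-=0$ occurs $O(\log m)$ times per piece, and the bound $W_P$ gives $O(M\log m)$ in total. The terms $N_P$ have been counted in step 2. If $l^->0$, let $t<t'$ be the rounds of the resets $l^-$ and $l$, and let $x^t$ and $x^{t'}$ be the values of $x$ in these rounds. By lemma \ref{Lemdec} (iii),
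\[
\norm v_P^2\leq\frac1\lambda\sum_{e\in E_P}\bigl(\nabla_ex^{t'}-\nabla_ex^t\bigr)^2,
\]
and all games in this sum have belonged to $P$ throughout $[t,t']$. For each of the $O(\log m)$ values of $l-l^-$, these intervals do not overlap. By proposition \ref{Prpvar}, the remaining work is therefore at most
\[
\frac{m^{o(1)}}{\lambda\zeta^2}\sum_{(e,P)}\var(e,P)\leq\frac{\kappa^3R^2}{\eps^2}\cdot m^{1+o(1)}.\qedhere
\]
\end{proof}

\begin{Kor}[Self-justifying Elo]\label{Korelo}
Fix $k>0$. Let $1\leq R=O(\log m)$ and $m^{-O(1)}\leq\eps\leq1$. Suppose that the self-justifying Elo ratings stay in $[-R,R]$ during at most $m$ insertions and deletions of games, where $m\geq n$. Then, with probability at least $1-1/m$, the list of all ratings can be maintained with entrywise error at most $\eps$ in total time $R^2e^{6R}m^{1+o(1)}/\eps^2$.
\end{Kor}

\begin{proof}
Let $s:=\min\{1,k\}\cdot\sigma$ on $[-2R,2R]$, continued along its tangents outside this interval. Use $q=0$ and the parameter $\max\{1,k\}$ in definition \ref{Defprob}. The solution of (\ref{eqelo}) has all its differences in $[-2R,2R]$, so it equals $x^*$. Since $\sigma'(2R)\geq e^{-2R}/4$, theorem \ref{Thmmain} applies with $\kappa=O(e^{2R})$.
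\end{proof}

\begin{Kor}[Friedkin--Johnsen equilibrium]\label{Korfj}
Let $L$ be the Laplacian of an initially empty undirected multigraph on $n\leq m$ vertices, and let $q\in[0,1]^n$ be initially $0$. Let $m^{-O(1)}\leq\eps\leq1$. Under at most $m$ edge insertions, edge deletions and changes of entries of $q$, all entries of $(I+L)^{-1}q$ can be maintained with error at most $\eps$ in total time $m^{1+o(1)}/\eps^2$, with probability at least $1-1/m$.
\end{Kor}

\begin{proof}
Take $s(t)=t$ and $k=\kappa=1$. Remark \ref{Remcomp} with $y=0$ shows that the promise holds with $R=1$.
\end{proof}

We finish by showing that neither the precision nor the range can be removed from corollary \ref{Korelo}. The notation of section \ref{Sctcon} is no longer needed.

\begin{Exa}[Dependence on the precision]
Let $k=1$. Take two stars with $N$ leaves each, where every leaf has won and lost one point against its centre. All ratings are $0$. Now insert one game between the centres. By symmetry, the centres get ratings $\pm c$ and the leaves $\pm c'$, where $c'=\tanh((c-c')/2)$ and $c+Nc'=\sigma(-2c)$. So $Nc'\to1/2$ for $N\to\infty$. If $\eps=1/(5N)$ and $N$ is large, then every insertion or deletion of this game forces $2N$ published values to change. Hence any algorithm needs time $\Omega(1/\eps)$ per update. We do not know whether our exponent $2$ is optimal.
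\end{Exa}

The online matrix-vector conjecture of Henzinger, Krinninger, Nanongkai and Saranurak \cite{HKNS} states that an $N\times N$ Boolean matrix cannot be multiplied with $N$ vectors, arriving one at a time, in total time $O(N^{3-\delta})$ with error probability at most $1/3$, for any $\delta>0$. It is proved in \cite{HKNS} that the same then holds for the following problem: given the matrix $A$, decide for $N$ successive pairs $(I,I')$ of index sets whether $A$ has an entry $1$ in $I\times I'$.

\begin{Thm}[Dependence on the range]\label{Thmlow}
Assume the online matrix-vector conjecture, and let $k=1$ and $\eps=1/10$. There is a constant $c$ with the following property. For no $\delta>0$ can the self-justifying Elo ratings be maintained under $m$ insertions of games in total time $O(m^{3/2-\delta})$ with error probability at most $1/3$, even if they are promised to stay in $[-c\ln m,c\ln m]$. In particular, the factor $R^2e^{6R}$ in corollary \ref{Korelo} cannot be replaced by $e^{o(R)}$.
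\end{Thm}

\begin{proof}
Let $N$ be large, $\ell:=\lceil3\ln N\rceil$ and $H:=3\ell+3$. We use \emph{ordinary} players $v_i,w_i,\tilde v_i,\tilde w_i$ for $1\leq i\leq N$, and a \emph{ladder} of players $z_{-H},\dots,z_H$. The \emph{mirror} exchanges $v_i$ with $\tilde v_i$, $w_i$ with $\tilde w_i$, and $z_h$ with $z_{-h}$, and it reverses the result of every game. If $E$ is invariant under the mirror, then mirror images have opposite ratings, by uniqueness.

Step 1: We describe the games. First, each $z_h$ with $h>-H$ wins $3W$ points and loses $W$ points against $z_{h-1}$, where $W$ is a sufficiently large constant multiple of $N^2\ell^2$. Next, for each entry $A_{ij}=1$, we insert the \emph{matrix game} $(v_i,w_j)$ and its mirror image.

To \emph{raise} an ordinary player means to insert a win of this player against $z_H$, together with the mirror image of that game. The \emph{level} $\mu$ of an ordinary player is the number of wins against $z_H$ minus the number of losses against $z_{-H}$. A raise increases the level of the player by $1$ and decreases that of the mirror image by $1$. We keep the levels of the \emph{upper} players $v_i,\tilde w_j$ in $[0,\ell]$, and hence those of the \emph{lower} players $\tilde v_i,w_j$ in $[-\ell,0]$. For a query $(I,I')$, we bring the \emph{selected} players $v_i$ ($i\in I$) and $w_j$ ($j\in I'$) to level $0$, the other $v_i$ to level $\ell$, and the other $w_j$ to level $-\ell$. The number $Q$ of raises so far never exceeds $2N^2\ell$. So we can take $m=\Theta(N^2\ell^3)$.

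Step 2: We bound the ratings. We insert the ladder games in $W$ passes of $8H$ games each, with results $3:1$ on every rung. After each pass, remark \ref{Remcomp} with $y(z_h)=h\ln3$, and $y=0$ elsewhere, bounds the ratings by $2H\ln3$. One game changes them by at most $2$, so they are $O(\ell)$ during the passes as well. For the same reason, it suffices from now on to consider the moments at which $E$ is invariant under the mirror.

Let $\xi$ be the solution for the ladder alone, with $s=\sigma$, $q(z_H)=-Q$, $q(z_{-H})=Q$, and $q=0$ elsewhere. Then $\xi_{-h}=-\xi_h$, and remark \ref{Remcomp} gives $\norm\xi_\infty\leq2H\ln3+Q$. Adding the equations of $z_h,\dots,z_H$ yields
\[
W\cdot\bigl(3-4\sigma(\xi_h-\xi_{h-1})\bigr)=Q+\sum_{l\geq h}\xi_l.
\]
By the choice of $W$, the right side has absolute value at most $W/3$. Hence $\ln2\leq\xi_h-\xi_{h-1}\leq\ln5$, and $2\ell+2\leq\xi_H=\norm\xi_\infty\leq H\ln5$.

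Define $y$ as $\xi+1$ on the ladder, $\ell+2$ on the upper players and $1$ on the lower players. Then $\sigma(\nabla_ey)$ is within $e^{-\ell}$ of $1$ for the games of a raise, and within $e^{-\ell}$ of $0$ for the matrix games and their mirror images. There are $O(N^2\ell)$ such games, so these deviations add up to $o(1)$. Thus $G(y)$ equals $1+o(1)$ on the ladder and $y-\mu+o(1)>0$ on the ordinary players. By remark \ref{Remcomp}, the rating $x$ satisfies $x\leq y$. The mirror turns this into a lower bound. So $x$ is within $1$ of $\xi$ on the ladder, and at most $\ell+2$ in absolute value elsewhere. This proves the promise.

Step 3: We answer the query. By step 2, the winner of a game of a raise is rated at least $\ell-1$ below the loser. Hence (\ref{eqelo}) gives
\begin{align*}
x(v_i)&=\mu(v_i)+\sum_{j:A_{ij}=1}\sigma\bigl(x(w_j)-x(v_i)\bigr)+o(1),\\
x(w_j)&=\mu(w_j)-\sum_{i:A_{ij}=1}\sigma\bigl(x(w_j)-x(v_i)\bigr)+o(1).
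\end{align*}
In particular, $x(v_i)\geq\mu(v_i)-o(1)$ and $x(w_j)\leq\mu(w_j)+o(1)$. If $A$ has no entry $1$ in $I\times I'$, then every term of these sums is $O(e^{-\ell})$, and all selected players have rating $o(1)$. If $A_{ij}=1$ for some $(i,j)\in I\times I'$, then $t:=x(v_i)-x(w_j)$ satisfies $t\geq2\sigma(-t)-o(1)$. Since $2\sigma(-0.6)>0.7$, this implies $t>0.6$, and one of the two ratings has absolute value greater than $0.3$.

So the answer is positive if and only if some selected player has a published rating of absolute value greater than $0.15$. A total time of $O(m^{3/2-\delta})$ would therefore answer all $N$ queries in time $O(N^2+N^{3-\delta})$, contradicting the conjecture.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHJLM} K.~Banihashem, M.~Hajiaghayi, M.~JafariRaviz, S.~Lattanzi, D.~Mittal: \emph{Efficient dynamic algorithms for graph neural networks with non-linear propagation}. arXiv:2609.32929.

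\bibitem{BBG} A.~Bernstein, J.~van den Brand, M.~Probst Gutenberg, D.~Nanongkai, T.~Saranurak, A.~Sidford, H.~Sun: \emph{Fully-dynamic graph sparsifiers against an adaptive adversary}. ICALP 2022.

\bibitem{BCK} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans, M.~Probst Gutenberg, S.~Sachdeva: \emph{Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality}. arXiv:2407.10830.

\bibitem{CHE} Y.~Chen: \emph{Ranking from pairwise comparisons in general graphs and graphs with locality}. arXiv:2304.06821.

\bibitem{CGL} J.~Chuzhoy, Y.~Gao, J.~Li, D.~Nanongkai, R.~Peng, T.~Saranurak: \emph{A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond}. FOCS 2020; arXiv:1910.08025.

\bibitem{DGGP} D.~Durfee, Y.~Gao, G.~Goranci, R.~Peng: \emph{Fully dynamic spectral vertex sparsifiers and applications}. STOC 2019; arXiv:1906.10530.

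\bibitem{ELO} A.~E.~Elo: \emph{The rating of chessplayers, past and present}. Arco, New York, 1978.

\bibitem{FLP} W.~Feng, Z.~Li, P.~Peng: \emph{Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin--Johnsen model}. arXiv:2509.13112.

\bibitem{FJ} N.~E.~Friedkin, E.~C.~Johnsen: \emph{Social influence and opinions}. Journal of Mathematical Sociology 15 (1990).

\bibitem{HJPW} M.~Henzinger, B.~Jin, R.~Peng, D.~P.~Williamson: \emph{A combinatorial cut-toggling algorithm for solving Laplacian linear systems}. ITCS 2023.

\bibitem{HKNS} M.~Henzinger, S.~Krinninger, D.~Nanongkai, T.~Saranurak: \emph{Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture}. STOC 2015.

\bibitem{INC} \emph{Incremental all-pairs effective resistance in almost-linear time}. Preprint, arXiv:2612.24247.

\bibitem{JLMOS} R.~Jayaram, J.~{\L}\c{a}cki, S.~Mitrovi\'c, K.~Onak, P.~Sankowski: \emph{Dynamic PageRank: algorithms and lower bounds}. ICALP 2024.

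\bibitem{JZ} R.~Johnson, T.~Zhang: \emph{Accelerating stochastic gradient descent using predictive variance reduction}. NIPS 2013.

\bibitem{LAN} F.~Langholf: \emph{The self-justifying Elo rating system}. arXiv:1801.05002.

\bibitem{LW} J.~Li, A.~Wice: \emph{Maximum flow without the outer IPM}. arXiv:2608.17384.

\bibitem{SW} T.~Saranurak, D.~Wang: \emph{Expander decomposition and pruning: faster, stronger, and simpler}. SODA 2019; arXiv:1812.08958.

\end{thebibliography}

\end{document}
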